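# THE SEQUENCE LENGTH REQUIREMENT OF NEIGHBOR JOINING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$ in the exponent, the sequence length that Neighbor Joining needs in the Jukes-Cantor model with bounded edge lengths. In the worst case, and also on almost all trees, the requirement is $e^{(2+o(1))\,\mathrm{diam}}$. With any smaller exponent the algorithm misses a constant fraction of the edges. Thus it needs $e^{\Theta(\sqrt n)}$ sites on a uniformly random tree with $n$ leaves, where other algorithms need only polylogarithmically many. On Yule-Harding trees the diameter is not the governing parameter. There we find two sharp polynomial thresholds, one for recovering almost all edges and one for recovering the whole tree. The results cover a range of rules for replacing infinite distance estimates, and the lower bounds also apply to BIONJ.

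## 1. Introduction.

The Neighbor Joining (NJ) algorithm of Saitou and Nei [17] is the standard distance method for building evolutionary trees. Since it is statistically consistent, the main question about it is how many sites it needs. Atteson [3] proved that NJ is correct once every pairwise distance is estimated to within half of the shortest edge length. In the Jukes-Cantor model, $\mathcal O(e^{2\,\mathrm{diam}}\log n)$ sites ensure this, where diam is the largest distance between two of the $n$ leaves. This bound can be exponential in $n$, and it prompted the design of algorithms that rely on short distances only. These include the quartet methods of Erdős *et al.* [9, 10] and the Harmonic Greedy Triplets (HGT) algorithm of Csűrös and Kao [7]. Their requirements depend on the depth of the tree instead of its diameter, and are polynomial on all trees and polylogarithmic on almost all. For sufficiently short edges, logarithmic length was later achieved [8].

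Csűrös and Kao regard the gap between depth and diameter as the source of their advantage over NJ, and they call for a study of trees more realistic than caterpillars. However, Atteson's condition is only sufficient. NJ averages many distances, and it can succeed when the condition fails [12, 15]. Simulations show that its accuracy declines on trees of large diameter [16]. The closest theoretical work is that of Lacey and Chang [14], whose signal-to-noise analysis shows that polynomial lengths are insufficient on caterpillars. To our knowledge, the worst-case exponent has not been determined, and no matching bounds are known for either of the two standard models of random trees.

This paper determines the exponent in all three settings. Edge lengths lie in a fixed interval $[a,b]$, and in the random models they are independent with mean $\mu$.

1. On uniformly random trees, the threshold is $e^{(2+o(1))\,\mathrm{diam}}=e^{\Theta(\sqrt n)}$, even for recovering all but a vanishing fraction of the edges.
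2. In the worst case, the threshold is $e^{(2+o(1))bn}$.
3. On Yule-Harding trees, the threshold for recovering almost all edges is $n^{8\mu+o(1)}$, and the threshold for exact recovery is $n^{4\mu+2h+o(1)}$. Here $h\ln n$ is the asymptotic height of the tree. Both exponents are smaller than Atteson's, which is $4h$.

The reason is that NJ corrects for unequal branch lengths by subtracting each taxon's average distance to all the others. Taxa whose distances are saturated contribute nothing to this correction. If a fixed fraction of the taxa is that far away, then certain small subtrees are resolved wrongly, although all distances inside them are accurate. This bias is related to the long branch attraction caused by concave distortions of distances [19]. The main work is to control the whole run of the algorithm, since the taxa that remain at a given step depend on the data.

Section 2 sets up the model and the tools. Section 3 analyzes NJ and proves the three results as Theorems 3.5–3.7. Section 4 compares NJ with HGT, and Section 5 discusses the limits of the analysis.

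## 2. Model and techniques.

**2.1. Trees, sequences and the algorithm.** Let $T$ be a rooted binary tree with $n$ leaves and edge lengths in $[a,b]$, where $0<a\le b$. Write $\Delta_{uv}$ for the length of the path between $u$ and $v$. The *level* $\lambda(v)$ is the distance from $v$ to the root. The *clade* of $v$ is the subtree below $v$, which we identify with its set of $n_v$ leaves.

Each of $\ell$ sites evolves independently over an alphabet of size $m\geq2$. Along an edge of length $L$, the symbol is copied with probability $e^{-L}$ and is otherwise redrawn uniformly. This is the Jukes-Cantor model with mutation probability $(1-e^{-L})/\alpha$, where $\alpha=m/(m-1)$. We only use the pattern of agreements between leaves. Its law does not depend on the root sequence, so we may take that sequence to be uniform.

If the sequences of $x$ and $y$ differ at a fraction $\hat p$ of the sites, then $\hat\sigma_{xy}=1-\alpha\hat p$ is an unbiased estimate of the closeness $\sigma_{xy}=e^{-\Delta_{xy}}$. The usual distance estimate $-\ln\hat\sigma_{xy}$ is taken to be infinite when $\hat\sigma_{xy}\le0$. NJ needs finite entries, so its input is

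$$D_{xy}=\min\{-\ln\hat\sigma_{xy},\,K\}$$

for some *cap* $K$. Both $\ell$ and $K$ are deterministic functions of $n$. Put

$$\Lambda=\ln\min\{n,\ell\},\qquad W=\sqrt\Lambda,\qquad M=\min\{K,\tfrac12\ln\ell\}.$$

We call $M$ the *horizon*. Throughout the paper we assume, for an arbitrary constant $\kappa\ge0$, that

$$M\to\infty\qquad\text{and}\qquad K\le\tfrac12\ln\ell+\kappa\Lambda. \tag{2.1}$$

This includes a rule that, with high probability, replaces only the infinite estimates. Indeed, $\hat\sigma_{xy}$ is a multiple of $1/((m-1)\ell)$ with atoms of size $\mathcal O(\ell^{-1/2})$, so with high probability no finite estimate exceeds $\frac12\ln\ell+4\Lambda$.

The parameters $m,a,b,\kappa$ are fixed and $n\to\infty$. We write "whp" for "with probability tending to 1". Error terms are uniform over the leaves and over the steps of the algorithm.

NJ maintains a partition of the leaves into $N$ *clusters*, starting from singletons. Each cluster $A$ carries a probability distribution $\pi_A$ on its leaves. Functions of leaves are extended to clusters by averaging, so that $D(A,B)=\sum_{x,y}\pi_A(x)\pi_B(y)D_{xy}$. While $N>3$, the algorithm joins a pair that minimizes the *score*

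$$q(A,B)=D(A,B)-r(A)-r(B),\qquad\text{where}\quad r(A)=\frac1{N-2}\sum_{C\ne A}D(A,C),$$

and sets $\pi_{A\cup B}=(\pi_A+\pi_B)/2$. Ties are broken arbitrarily. The splits of the output tree are those that separate a cluster from its complement. The formulation in [18] also subtracts a constant from all distances to the new cluster, which shifts all scores equally and gives the same joins.

An *averaging variant* of NJ may take for $\pi_{A\cup B}$ any convex combination of $\pi_A$ and $\pi_B$, chosen from the data. BIONJ [11] is an example. The *weight* of a leaf $k$ is $w_k=\pi_A(k)$, where $A$ is its current cluster. Then

$$\sum_kw_k=N,\qquad r(A)=\frac{\sum_kw_kD(A,k)-D(A,A)}{N-2}. \tag{2.2}$$

No weight ever increases, so each step changes the vector $w$ by exactly 1 in the $L_1$ norm. We write Err for the number of splits of the unrooted topology of $T$ that are missing from the output.

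**2.2. Probabilistic and algebraic tools.** Let $q^\Delta$ and $r^\Delta$ be defined like $q$ and $r$, with the true distances in place of $D$. A *cherry* is a pair of leaves with a common neighbor.

LEMMA 2.1. *(i) (Atteson [3]) Suppose that every input entry differs by less than $a/2$ from the corresponding leaf distance of a binary tree with edge lengths at least $a$. Then NJ returns the topology of that tree.*

*(ii) Suppose that the $N\ge6$ current clusters are clades. Then every pair whose score $q^\Delta$ is within $a/6$ of the minimum is a cherry of the unrooted tree obtained by contracting the clusters.*

*Proof.* For (ii), note that $\Delta(A,B)$ is the leaf distance in the contracted tree, with its pendant edges suitably lengthened. Decrease the entry of the given pair by $2a/5$. Its score falls by $(2a/5)(N-4)/(N-2)\ge a/5$, and no other score falls. NJ would therefore join this pair first, and by (i) it is a cherry. □

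Let $d_{xy}=\min\{\Delta_{xy},M\}$. This is a metric.

LEMMA 2.2. *There is a constant $C_0$ such that whp the following hold for all leaves $x,y$.*

*(i) $|D_{xy}-d_{xy}|\le C_0\Lambda$.*

*(ii) If $\ell\ge n^c$ for a constant $c>0$, then $D_{xy}=\Delta_{xy}+o(1)$ when $\Delta_{xy}\le M-W$, and $D_{xy}\ge M-W-o(1)$ otherwise.*

*Proof.* Let $\ell\ge n^c$. By Hoeffding's inequality, whp all pairs satisfy

$$|\hat\sigma_{xy}-\sigma_{xy}|\le2\alpha\sqrt{(\ln n)/\ell}=o(e^{W-M}).$$

This gives (ii), and also (i), because $K\le M+\kappa\Lambda$. If $\ell\le n$, then (i) holds because $D_{xy}$ and $d_{xy}$ both lie in $[0,(\kappa+\frac12)\Lambda]$. □

Let $\tilde D_{xy}$ be the point of $[d_{xy}-C_0\Lambda,\,d_{xy}+C_0\Lambda]$ nearest to $D_{xy}$. Thus $\tilde D=D$ whp. For $0\le t\le\infty$, let $F(t)$ be the mean of $\tilde D_{xy}$ for a pair at distance $t$.

LEMMA 2.3. *The function $F$ is nondecreasing and is within $C_0\Lambda$ of $\min\{t,M\}$. Moreover, uniformly in $t$,*

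$$F(t)=t+o(1)\quad(t\le M-W),\qquad F(t)=F(\infty)+o(1)\quad(t\ge M+W).$$

*Proof.* The number of differing sites is binomial and stochastically increasing in $t$. The value $\tilde D$ is nondecreasing both in that number and in $t$. This and the definition of $\tilde D$ give the first sentence.

Since $\tilde D$ ranges over an interval of length $2C_0\Lambda$, events of probability $\mathcal O(e^{-W/2})$ affect its mean by $o(1)$. The variance of $\hat\sigma$ is $\mathcal O(1/\ell)=\mathcal O(e^{-2M})$. For $t\le M-W$, Chebyshev's inequality gives $|\hat\sigma/\sigma-1|\le e^{-W/2}$ with probability $1-\mathcal O(e^{-W})$, which proves the first estimate.

Now let $t\ge M+W$. If $K\le\frac12\ln\ell-W/2$, then Chebyshev's inequality gives $D=K$ with probability $1-\mathcal O(e^{-W})$. Otherwise $\ell\sigma^2\le e^{-W}$. By Pinsker's inequality, the binomial laws for $t$ and for $\infty$ are then within $\mathcal O(e^{-W/2})$ in total variation. □

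A saturated entry may fluctuate substantially, and NJ averages such entries with weights that depend on the same data. The next lemma shows that most rows nevertheless stay near their means throughout the run. Call a leaf $x$ *regular* if, at every step,

$$\Big|\sum_kw_k\big(D_{xk}-F(\Delta_{xk})\big)\Big|\le(2C_0+1)\,\frac n\Lambda .$$

LEMMA 2.4. *Fix $c>0$, and let $Z$ be a set of at least $n^c$ leaves determined by $T$. For every averaging variant of NJ, whp all but $o(|Z|)$ leaves of $Z$ are regular.*

*Proof.* Let $\Xi$ be the $|Z|\times n$ matrix with entries $\Xi_{xk}=\tilde D_{xk}-F(\Delta_{xk})$. As in the theory of quasi-random graphs [6], we bound its operator norm by a sum over four-cycles:

$$\|\Xi\|^4\le\sum_{x,x'\in Z}\ \sum_{k,k'}\Xi_{xk}\,\Xi_{x'k}\,\Xi_{x'k'}\,\Xi_{xk'}. \tag{2.3}$$

Every term is $\mathcal O(\Lambda^4)$. At most $2^{W/a+1}=n^{o(1)}$ leaves lie within distance $W$ of a given leaf. Hence, in all but a fraction $\mathcal O(e^{-W})$ of the terms, the four leaves are pairwise more than $W$ apart.

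Fix such a term. At a given site, with probability at least $1-6e^{-W}$, no two of the four leaves are connected by a path of copying edges. Their symbols are then independent and uniform, and so the four agreement indicators around the cycle are pairwise independent. The covariance matrix of these indicators is therefore $(m-1)m^{-2}I+\mathcal O(e^{-W})$.

The multivariate Berry-Esseen theorem [4] approximates the probability that a sum of $\ell$ such vectors lies in a convex set by the corresponding Gaussian probability, with error $\mathcal O(\ell^{-1/2})=\mathcal O(e^{-W})$. This Gaussian law is within $\mathcal O(e^{-W})$ in total variation of one with independent coordinates. Each event $\{\tilde D_{xk}>s\}$ restricts one coordinate of the sum to a half-line. Thus, for four such events, one for each edge of the cycle, the product of the centered indicators has mean $\mathcal O(e^{-W})$. Each entry of $\Xi$ is the integral of its centered indicator over a range of $s$ of length $2C_0\Lambda$. So the term has mean $\mathcal O(\Lambda^4e^{-W})$.

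By (2.3) and Markov's inequality, whp $\|\Xi\|^2\le e^{-W/4}|Z|n$. On this event, for *every* $w\in[0,1]^n$, at most $\Lambda^2e^{-W/4}|Z|$ coordinates of $\Xi w$ exceed $n/\Lambda$ in absolute value. Apply this to the weight vector at the start and after every $\lceil n/\Lambda^2\rceil$ steps. These at most $\Lambda^2+1$ vectors exclude $o(|Z|)$ rows in all. Every other weight vector in the run is within $n/\Lambda^2$ of one of them in the $L_1$ norm. Since $|\Xi_{xk}|\le2C_0\Lambda$, the remaining rows are regular whenever $\tilde D=D$. □

**2.3. Graph-theoretic tools.** In the *uniform model*, $T$ is uniform among the rooted binary trees on $n$ labeled leaves. Its unrooted topology is then uniform too. In the *Yule-Harding model*, $T$ is grown from one leaf by repeatedly splitting a uniformly chosen leaf. In both models the edge lengths are independent copies of a fixed random variable $L\in[a,b]$, which may be constant. Put

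$$\mu=\mathbf EL,\qquad\varphi(\theta)=\mathbf Ee^{\theta L},\qquad h=\min_{\theta>0}\frac{2\varphi(\theta)-1}\theta .$$

For constant $L$ we have $h=(4.311\ldots)\mu$. By Jensen's inequality, $h\ge4.311\mu$ in general.

A *trap of order $s$* is a clade of the form $((U,y),z)$, where $y$ and $z$ are leaves and $U$ is a complete binary tree with $2^s$ leaves. Thus $y$ is the sibling of $U$, but for large $s$ it is much closer to $z$. Distinct traps of the same order are disjoint.

We use the following published facts.

* (F1) In both models, the number of clades of a fixed shape, divided by $n$, converges in probability to a positive constant. In the uniform model, the first $j$ clades that hang off the path from a random leaf to the root converge in law to $j$ independent critical binary Galton-Watson trees. In the Yule-Harding model, the expected number of clades with $j<n$ leaves is $2n/(j(j+1))$. See [1].
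* (F2) A uniform tree, with edges of length $n^{-1/2}$ and the uniform measure on its leaves, converges in law to a multiple of the Brownian continuum random tree in the rooted Gromov-Hausdorff-Prokhorov topology [2, 13]. Almost surely, the limit is compact and has positive diameter, its measure has full support, and the distance to the root has no atoms under that measure.
* (F3) In the Yule-Harding model, the largest level divided by $\ln n$ converges to $h$ in probability [5].

Call a set $R$ of leaves *graded* if it is covered by disjoint clades of at most $\sqrt n$ leaves each, called *cells*, with the following property. Every subset of $R$ whose levels vary by at most $\ln^2n$ within each cell has $o(n)$ elements.

LEMMA 2.5. *In the uniform model the following hold.*

*(i) The ratio $\mathrm{diam}/\sqrt n$ is bounded away from $0$ and $\infty$ in probability. For each $\eta>0$, so is $\frac1n\min_x|\{k:\Delta_{xk}\le\eta\sqrt n\}|$, where $x$ and $k$ range over the leaves.*

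*(ii) The expected number of leaf pairs whose distance lies in a given interval of length $J\ge1$ is $\mathcal O(Jn^{3/2})$.*

*(iii) For all $s$ and $\eta>0$ there is a $B$ such that, for large $n$, the expected number of leaves not within distance $B$ of the leaf $z$ of a trap of order $s$ is at most $\eta n$.*

*(iv) The set of all leaves is graded whp.*

*Proof.* By Hoeffding's inequality, whp every path with $j$ edges has length $\mu j+\mathcal O(\sqrt{j\ln n})$. Hence (F2) also holds for the metric $\Delta/\sqrt n$, and (i) follows. Part (iii) follows from (F1), since each of the Galton-Watson trees is a trap with a fixed positive probability.

For (ii), we use the ballot formula for forests. In a uniform rooted tree with $k+1$ leaves, a random leaf is $j$ edges from the root with probability

$$\frac{j\,2^j}{2k-j}\binom{2k-j}k\Big/\binom{2k}k\ \le\ \frac jk\,e^{-j(j-1)/(4k)}=\mathcal O(k^{-1/2}).$$

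Rerooting at a leaf shows that the number of edges between two random leaves of $T$ takes each value with probability $\mathcal O(n^{-1/2})$. Their distance is distributed as the sum of that many terms of an independent sequence of copies of $L$. At most $J/a+1$ partial sums of this sequence lie in the interval.

For (iv), take as cells the maximal clades with at most $\sqrt n$ leaves. By the asymptotics of the Catalan numbers, the expected number of nodes whose children have $i$ and $j$ leaves is

$$\mathcal O\big((ij)^{-3/2}\,n^{3/2}\,(n-i-j+1)^{-1/2}\big).$$

Multiply by $i$ and sum over $i<n^{1/4}$ and $j>\sqrt n/2$. This shows that the cells with fewer than $n^{1/4}$ leaves contain $\mathcal O(n^{7/8})$ leaves in expectation. Given their leaf sets, the cells are uniform rooted trees. In a cell with $k\ge n^{1/4}$ leaves we have $\ln^2n=o(\sqrt k)$. Since the limit in (F2) has no atoms, the largest number of its leaves with levels in an interval of length $\ln^2n$ has mean $o(k)$. Sum over the cells and apply Markov's inequality. □

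LEMMA 2.6. *In the Yule-Harding model, write $u=\ln n$. For all $s$ and $\eta>0$ there is a $c>0$ such that whp the following hold.*

*(i) No level exceeds $(h+\eta)u$, and all but $n^{1-c}$ leaves have level within $\eta u$ of $2\mu u$.*

*(ii) For every leaf $x$, all but $n^{1-c}$ leaves $k$ satisfy $|\Delta_{xk}-\lambda(x)-2\mu u|\le\eta u$.*

*(iii) At least $n^c$ traps of order $s$ lie entirely at levels $(h-\eta)u$ or more.*

*(iv) For any node $v$, give mass $2^{-j}$ to each leaf that is $j$ edges below $v$. Then the leaves of level greater than $\frac35\lambda(v)+(\frac25h+\eta)u$ have total mass at most $u^{-3}$.*

*Proof.* The growth rule gives

$$\mathbf E\sum_xe^{\theta\lambda(x)}=\prod_{i=1}^{n-1}\Big(1+\frac{2\varphi(\theta)-1}i\Big)=\mathcal O\big(n^{2\varphi(\theta)-1}\big),$$

and $2\varphi(\theta)-1=1+2\mu\theta+\mathcal O(\theta^2)$. Markov's inequality, with small $\theta$ of either sign, and (F3) give (i).

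Next, let $\theta$ attain the minimum that defines $h$, and put $\beta=2\varphi(\theta)-1=h\theta>1$. The fraction of the leaves of $v$ that lie below a random child is uniform on $\{i/n_v:0<i<n_v\}$. This fraction is the conditional mean of the uniform limit of a Pólya urn, so its $\beta$-th moment is at most $1/(\beta+1)$. Since $2\varphi(\theta)/(\beta+1)=1$, the sum of $e^{\theta\lambda(v)}n_v^\beta$ over any one generation has mean at most $n^\beta$. By (F3) there are whp $\mathcal O(u)$ generations. Markov's inequality now shows that whp

$$\lambda(v)+h\ln n_v\le(h+o(1))u\qquad\text{for all nodes }v. \tag{2.4}$$

In particular, a node of level at least $\eta u/4$ has at most $n^{1-c}$ leaves, for some $c>0$. So for every $x$, all but $n^{1-c}$ leaves have their lowest common ancestor with $x$ at a level below $\eta u/4$. Together with (i) for $\eta/2$, this gives (ii) after decreasing $c$.

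For (iii), stop the growth at $\lceil n^{1-\zeta}\rceil$ leaves, with $\zeta>0$ small. By (F3), a leaf of largest level has level at least $(h-\eta)u$ whp. The final clade sizes of the leaves present at this time form a uniform composition of $n$. So the chosen leaf has at least $n^{\zeta/2}$ descendant leaves whp. Given its size, its clade is a Yule-Harding tree, and (F1) supplies the traps.

For (iv), condition on the topology. The leaves more than $\log_2n_v+\eta u/(4b)$ edges below $v$ have total mass $n^{-\Omega(1)}$. For each other leaf, delete the first $j_0=\lceil10\log_2u\rceil$ edges of its path from $v$. Call the leaf *long* if the length of the remaining path exceeds its mean by $\eta u/4$. By Hoeffding's inequality, this has probability $n^{-\Omega(1)}$.

The mass of the long leaves is a sum of at most $2^{j_0}$ independent terms in $[0,2^{-j_0}]$. It therefore exceeds its mean by $u^{-4}$ with probability at most $e^{-2u^2}$. Hence whp, for every $v$, all but $u^{-3}$ of the mass lies at levels at most

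$$\lambda(v)+\mu\log_2n_v+\eta u/2+o(u).$$

Finally, $\mu\log_2n_v\le\frac25h\ln n_v$ because $h\ge4.311\mu$, and (2.4) gives (iv). □

## 3. The NJ algorithm beyond its horizon.

Everything in §§3.1 and 3.2 holds for every averaging variant of NJ and for deterministic trees.

**3.1. Traps.** A trap $((U,y),z)$ is *open* as long as $y$ and $z$ are both singleton clusters. The step that ends this state *closes* the trap. It does so *properly* if it joins the cluster $U$ with $y$.

LEMMA 3.1. *Fix $s\ge1$ and let $n$ be large. With at most one exception, each trap of order $s$ that is not closed properly accounts for a distinct missing split.*

*Proof.* Suppose that the output has the splits of $U$, $U\cup\{y\}$ and $U\cup\{y,z\}$. Each of these sets, or its complement, is then a cluster at some time. Any two clusters are nested or disjoint, so complements can occur for at most one trap. If all three sets are clusters, then $U$ is joined with $y$ while $z$ is a singleton. □

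A trap is *sound* if its leaves are regular and $|D-\Delta|\le a$ on all pairs of its leaves. The second condition holds with probability tending to 1, because $\ell,K\to\infty$. Consider a family of at least $n^c$ traps of fixed order, determined by $T$. By Lemma 2.4 and Markov's inequality, whp all but a fraction $o(1)$ of them are sound.

A leaf $k$ is *visible* from the trap if $\Delta_{zk}\le M-2W$, *hidden* if $\Delta_{zk}\ge M+2W$, and *marginal* otherwise. The trap is *clear* if at most $n/\Lambda^2$ leaves are marginal.

LEMMA 3.2. *Fix $p,\eta\in(0,1)$ and $s\ge6b/(ap)$, and let $n$ be large. A sound, clear trap of order $s$ is not closed properly at any step at which $N\ge\eta n$ and the visible leaves have total weight at most $(1-p)N$.*

*Proof.* Suppose that $U$, $y$ and $z$ are current clusters. For $x\in U$, let $g_x=\lambda(x)-\lambda(z)$, and let $g$ be its mean under $\pi_U$. Then $sa-b\le g=\mathcal O(1)$. Every leaf $k$ outside the trap has $\Delta_{xk}=\Delta_{zk}+g_x$.

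By Lemma 2.3, for such $k$ the difference $F(\Delta_{xk})-F(\Delta_{zk})$ is $g_x+o(1)$ if $k$ is visible, and $o(1)$ if $k$ is hidden. The marginal leaves and the leaves of the trap contribute $\mathcal O(\Lambda)$ each, hence $o(n)$ in all. Soundness and (2.2) give

$$r(U)-r(z)\le(1-p)g+o(1).$$

On the other hand, $\Delta_{xy}-\Delta_{zy}\ge g_x-2b$, so $D(U,y)-D(z,y)\ge g-4b$. Therefore

$$q(U,y)-q(z,y)\ge pg-4b-o(1)\ge b-o(1)>0,$$

and the pair $U,y$ is not selected. □

**3.2. Two ways to fail.** The first arises when many traps see few leaves. Put $s_0=\lceil12b/a\rceil$.

LEMMA 3.3. *Fix $\gamma>0$. Suppose that $T$ has at least $\gamma n$ clear traps of order $s_0$, each with at most $\gamma n/4$ visible leaves. Then $\mathrm{Err}\ge\gamma n/2$ whp.*

*Proof.* Whp all but $o(n)$ of these traps are sound. By Lemma 3.2 with $p=1/2$, none of the sound ones is closed properly while $N\ge\gamma n/2$. Once $N<\gamma n/2$, fewer than $\gamma n/4$ traps are open, since each open trap contains two singletons. Now apply Lemma 3.1. □

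The second arises when just two small regions of the tree are beyond each other's horizon. The algorithm could conceivably escape by merging most leaves of both regions first, which would reduce their weight, and resolving their traps afterwards. We show that it cannot work in that order.

LEMMA 3.4. *Fix $\delta\in(0,1)$ and $B$, and let $s=\lceil12b/(a\delta)\rceil$. Suppose that $M\ge\ln^2n$ and that $R_1,R_2$ are sets of leaves with the following properties.*

*(a) Each $R_i$ is graded, has at least $\delta n$ leaves, and has diameter at most $M/2$.*

*(b) The distance between $R_1$ and $R_2$ is at least $M$.*

*(c) All but $\delta n/8$ leaves of $R_1\cup R_2$ are within distance $B$ of the leaf $z$ of a clear trap of order $s$.*

*Then whp $\mathrm{Err}\ge cn$, where $c>0$ depends only on $\delta$, $B$ and $a$.*

*Proof.* At most $B'=2^{B/a+1}$ leaves are within distance $B$ of a given leaf, and whp only $o(n)$ traps are unsound. So to all but $\delta n/8+o(n)$ leaves $x\in R_1\cup R_2$ we can assign a sound, clear trap $X(x)$ as in (c).

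Call a step *early* if each $R_i$ contains at least $\delta n/2$ singletons when the step begins. At an early step $N\ge\delta n$. By (b), no leaf of one region is visible from a trap assigned to a leaf of the other. By Lemma 3.2 with $p=\delta/2$, no assigned trap is closed properly at an early step. It remains to show that many of them are closed at early steps.

*Claim.* Suppose that an early step joins the singleton $x\in R_i$ to some cluster $A$. Let $x'$ be a leaf in the cell of $x$ whose trap $X(x')$ is open. Then $\lambda(x')\le\lambda(x)+\mathcal O(\Lambda)$.

To prove the claim, let $\rho(v)=\frac1N\sum_kw_kd_{vk}$. Since $d\le bn$ and $N\ge\delta n$, Lemma 2.2(i) and (2.2) give, for all pairs of clusters,

$$q(A,A')=d(A,A')-\rho(A)-\rho(A')+\mathcal O(\Lambda).$$

The triangle inequality gives $\rho(A)\le\rho(x)+d(x,A)$, so $q(x,A)\ge-2\rho(x)-\mathcal O(\Lambda)$. The singletons $y,z$ of $X(x')$ have score at most $-2\rho(x')+\mathcal O(\Lambda)$. As the pair $x,A$ was selected,

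$$\rho(x')-\rho(x)\le\mathcal O(\Lambda). \tag{3.1}$$

Suppose that $g=\lambda(x')-\lambda(x)>0$. For $k$ outside the cell we have $\Delta_{x'k}=\Delta_{xk}+g$. Thus $d_{x'k}-d_{xk}$ is nonnegative, and it is at least $\min\{g,M/2\}$ if $k\in R_i$. The cell itself has at most $\sqrt n$ leaves and diameter at most $b\sqrt n$. Hence

$$\rho(x')-\rho(x)\ge\tfrac\delta3\min\{g,M/2\}-\mathcal O(1).$$

Since $M\ge\ln^2n$, comparison with (3.1) proves the claim.

Now consider the moment just after the last early step. Some $R_i$ has at least $\delta n/2$ leaves that are no longer singletons. Let $S$ consist of those among them whose assigned trap is still open. If $x,x'\in S$ share a cell, then the claim applies in both directions. So the levels of $S$ vary by $\mathcal O(\Lambda)\le\ln^2n$ within each cell, and $|S|=o(n)$ because $R_i$ is graded.

At least $\delta n/4$ leaves therefore have assigned traps that were closed at early steps. There are at least $\delta n/(4B')$ such traps, and Lemma 3.1 completes the proof. □

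**3.3. Sample size.** We state the thresholds in terms of the horizon. Recall that $M\le\frac12\ln\ell$, with equality when $K\ge\frac12\ln\ell$. All lower bounds on Err below hold for every averaging variant.

THEOREM 3.5. *In the uniform model, for every $\epsilon\in(0,1)$ there is a $c>0$ such that both statements below hold for large $n$.*

1. $\Pr\{M\ge(1+\epsilon)\,\mathrm{diam}\ \text{ and }\ \mathrm{Err}>0\}\le\epsilon$.
2. $\Pr\{M\le(1-\epsilon)\,\mathrm{diam}\ \text{ and }\ \mathrm{Err}<cn\}\le\epsilon$.

*Proof.* Statement 1 is Atteson's bound and holds for every tree. Indeed, $\mathrm{diam}\ge a\log_2n$, so its hypothesis gives $\ell\ge n^{\Omega(1)}$ and $\mathrm{diam}\le M-W$. Lemmas 2.2(ii) and 2.1(i) then apply.

For statement 2, Lemma 2.5(ii) shows that the expected number of traps of a given order that are not clear is $\mathcal O(W\Lambda^2\sqrt n)=o(n)$. By (F1), there is a $\gamma>0$ such that whp $T$ has at least $2\gamma n$ traps of order $s_0$. Let $\eta>0$ be small in terms of $\gamma$ and $\epsilon$.

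*Case 1: $M\le\eta\sqrt n$.* By Lemma 2.5(ii), the expected number of pairs within distance $M$ is $\mathcal O(\eta n^2)$. So with probability $1-\mathcal O(\eta/\gamma^2)\ge1-\epsilon/2$, at most $\gamma n/2$ of the traps have more than $\gamma n/4$ visible leaves. Lemma 3.3 applies.

*Case 2: $M>\eta\sqrt n$.* Let $R_1$ and $R_2$ be the sets of leaves within distance $\epsilon\eta\sqrt n/4$ of the two ends of a longest path. Their diameters are at most $M/2$. If $M\le(1-\epsilon)\,\mathrm{diam}$, then their distance is at least $\mathrm{diam}-\epsilon M/2\ge M$.

By Lemma 2.5(i), there is a $\delta>0$ such that both sets have at least $\delta n$ leaves with probability at least $1-\epsilon/4$. By Lemma 2.5(iii), there is then a $B$ such that condition (c) of Lemma 3.4 holds with probability at least $1-\epsilon/4$. Both sets are graded whp by Lemma 2.5(iv). Lemma 3.4 applies. □

THEOREM 3.6. *Fix $\epsilon\in(0,1)$. If $M\ge(1+\epsilon)bn$, then $\mathrm{Err}=0$ whp on every tree. If $M\le(1-\epsilon)bn$, then there are trees, with all edge lengths equal to $b$, on which $\mathrm{Err}=\Omega(n)$ whp.*

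*Proof.* The first assertion is again Atteson's bound, since $\mathrm{diam}\le bn$. For the second, take $L=b$ and choose $\eta$ as in the preceding proof. If $M\le\eta\sqrt n$, then Case 1 supplies the tree.

Otherwise, choose a small $\delta<\epsilon/3$. By Lemma 2.5, there are a constant $B$ and graded rooted trees with $\lceil\delta n\rceil$ leaves and diameter at most $\eta\sqrt n/2$, in which all but $\delta n/16$ leaves are within distance $B$ of the leaf $z$ of a trap of order $\lceil12b/(a\delta)\rceil$. Connect the roots of two copies $R_1,R_2$ by a path. Attach the remaining leaves to this path one by one, and place the root on the path.

The path has length at least $(1-2\delta)bn-\mathcal O(1)>M+2W$. So the marginal leaves of a trap in $R_i$ are all attached to the path, and there are $\mathcal O(W)$ of them. These traps are therefore clear, and Lemma 3.4 applies. □

THEOREM 3.7. *In the Yule-Harding model, the following hold whp for every fixed $\epsilon>0$.*

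1. *If $M\le(4\mu-\epsilon)\ln n$, then $\mathrm{Err}=\Omega(n)$.*
2. *If $M\ge(4\mu+\epsilon)\ln n$, then $\mathrm{Err}=o(n)$.*
3. *If $M\le(2\mu+h-\epsilon)\ln n$, then $\mathrm{Err}>0$.*
4. *If $M\ge(2\mu+h+\epsilon)\ln n$, then $\mathrm{Err}=0$.*

*Proof.* Write $u=\ln n$ and $\eta=\min\{\epsilon/3,\mu/25\}$. Assume the conclusions of Lemma 2.2, and those of Lemma 2.6 with $s=s_0$. All entries of $\Delta$ and $D$ are then $\mathcal O(u)$. By (F1), we may also assume that there are $\Omega(n)$ traps of order $s_0$.

*Statement 1.* By Lemma 2.6(i) and (ii), all but $o(n)$ traps have all but $n^{1-c}$ leaves hidden. Lemma 3.3 applies.

*Statement 2.* Call a leaf *bad* if its level exceeds $(2\mu+\eta)u$. There are at most $n^{1-c}$ bad leaves, and $D=\Delta+o(1)$ on every pair of other leaves. Call a cluster *dirty* if its bad leaves have total weight more than $u^{-2}$, and *clean* otherwise. A join that involves a dirty cluster reduces the total weight of the bad leaves by at least $u^{-2}/2$. So there are at most $2u^2n^{1-c}$ such joins.

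Consider a step with $N\ge n/u$, and put $\rho(v)=\frac1N\sum_kw_k\Delta_{vk}$ for every node $v$. By (2.2), any two clean clusters, whether or not they are clades, satisfy

$$q(A,B)=\Delta(A,B)-\rho(A)-\rho(B)+o(1). \tag{3.2}$$

Let $X$ be maximal among the clades with at most $\sqrt u$ leaves, and let $v$ be the parent of its root. Suppose that $X$ has no bad leaf and is not yet a cluster, and that every join involving its leaves so far has joined sibling clades. Each leaf $x\in X$ has $\rho(x)=\rho(v)+\Delta_{vx}+o(1)$. By (3.2), two clusters in $X$ with lowest common ancestor $v'$ have score

$$-2\rho(v)-2\Delta_{vv'}+o(1).$$

If they are not siblings, then some pair of sibling clusters has its parent strictly below $v'$, and its score is lower by at least $2a-o(1)$. If $A\subset X$ and $B$ is a clean cluster outside $X$, then $\rho(B)\le\rho(v)+\Delta(v,B)$ gives $q(A,B)\ge-2\rho(v)-o(1)$. This too exceeds the score of a sibling pair in $X$ by at least $2a-o(1)$.

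Hence $X$ is built correctly unless it has a bad leaf, is disturbed by a join with a dirty cluster, or is still incomplete when $N$ falls below $n/u$. These exceptions affect $\mathcal O(n/u)$ of the maximal clades, and so $\mathcal O(n/\sqrt u)$ splits. By (F1), whp only $o(n)$ clades have more than $\sqrt u$ leaves.

*Statement 3.* Call the traps of Lemma 2.6(iii) *remote*. By Lemma 2.6(ii), each leaf of a remote trap is at distance at least $M+W$ from all but $n^{1-c}$ leaves. Whp at least two remote traps are sound, and $\Omega(n)$ traps are sound in all.

Suppose that $\mathrm{Err}=0$, and disregard the possible exception in Lemma 3.1. Then every trap is closed properly. Consider the first step that closes a sound trap, say $((U',y'),z')$. When this step begins, all sound traps are open. So $N=\Omega(n)$, and some sound remote trap $((U,y),z)$ is open. Here $F(\infty)=\mathcal O(u)$, so regularity, (2.2) and Lemma 2.3 give

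$$r(y),\,r(z)=F(\infty)+o(1),\qquad r(U'),\,r(y')\le F(\infty)+o(1).$$

Therefore $q(U',y')-q(y,z)\ge(s_0a-a)-(3b+a)-o(1)>0$. This contradicts the selection of $U',y'$.

*Statement 4.* Suppose that all joins so far have joined sibling clades. Call an internal node *unfinished* if its clade has not yet been formed, and let $H$ be the largest level of an unfinished node. The root of every cluster has level at most $H+b$. By Lemma 2.6(iv), all but $u^{-3}$ of the weight of each cluster lies at levels at most

$$H^+=\tfrac35H+(\tfrac25h+2\eta)u.$$

The remaining weight changes any average distance by $o(1)$, so we may ignore it.

The *first phase* lasts while $H\ge(2\mu+5\eta)u$. We show by induction that each step of this phase joins siblings whose parent has level at least $(2\mu+2\eta)u$. By Lemma 2.6(i) there are at most $n^{1-c}$ such parents, so we may assume $N\ge n/2$.

For each leaf, all but $n^{1-c}$ leaves are within distance $(2\mu+h+2\eta)u\le M-W$. Lemmas 2.2(ii) and 2.6(ii) therefore give, for every cluster $A$,

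$$r(A)=r^\Delta(A)+o(1),\qquad|r^\Delta(A)-\lambda(A)-2\mu u|\le\eta u+o(1), \tag{3.3}$$

where $\lambda(A)$ is the mean level under $\pi_A$. Moreover,

$$2(H^+-H)+6\eta u\le(\tfrac45h+10\eta)u\le M-W. \tag{3.4}$$

Call a pair of clusters *deep* if its lowest common ancestor has level at least $H-3\eta u$. For a deep pair, (3.4) gives $D(A,B)=\Delta(A,B)+o(1)$, and hence $q=q^\Delta+o(1)$. The children of an unfinished node at level $H$ form a deep pair. By (3.3), both of its scores are at most

$$-2H-4\mu u+2\eta u+o(1).$$

Now let $A,B$ be a pair that is not deep, and let $x\in A$ and $y\in B$ have levels at most $H^+$. Then $\Delta_{xy}\ge\lambda(x)+\lambda(y)-2H+6\eta u$, and by (3.4) the same lower bound holds for $M-W$. By Lemma 2.2(ii), it holds for $D_{xy}$ up to $o(1)$. By (3.3), both scores of this pair are at least

$$-2H-4\mu u+4\eta u-o(1).$$

Thus $q$ and $q^\Delta$ are both minimized at deep pairs, and the selected pair minimizes $q^\Delta$ up to $o(1)$. By Lemma 2.1(ii), it is a cherry of the contracted tree. Its common ancestor has level at least $H-3\eta u\ge(2\mu+2\eta)u$. In particular this ancestor is not the root, so the two clusters are siblings. This completes the induction.

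When the first phase ends, we have

$$2H^+\le(\tfrac{12}5\mu+\tfrac45h+10\eta)u\le(2\mu+h)u\le M-W,$$

because $h\ge4.311\mu$ and $\eta\le\mu/25$. At that point $D(A,B)=\Delta(A,B)+o(1)$ for all pairs of clusters. The rest of the run is NJ applied to this matrix, and it is correct by Lemma 2.1(i). □

## 4. Comparison with Harmonic Greedy Triplets.

Setting $\ell=e^{2M}$ gives the thresholds below, each up to a factor $1+o(1)$ in the exponent. They are attained by every cap that satisfies (2.1) and $K\ge\frac12\ln\ell$. No other cap that satisfies (2.1), and no averaging variant, can lower them.

| Trees | Almost all edges | All edges | Atteson's bound |
|---|---|---|---|
| worst case | $e^{2bn}$ | $e^{2bn}$ | $e^{2bn}$ |
| uniform | $e^{2\,\mathrm{diam}}$ | $e^{2\,\mathrm{diam}}$ | $e^{2\,\mathrm{diam}}$ |
| Yule-Harding | $n^{8\mu}$ | $n^{4\mu+2h}$ | $n^{4h}$ |

For fixed $a$ and $b$, HGT needs $\mathcal O(e^{4b\cdot\mathrm{depth}}\log n)$ sites, where the depth is counted in edges [7]. A uniform tree has depth $\mathcal O(\log\log n)$ whp [9]. So on almost every tree, HGT recovers the whole topology from polylogarithmically many sites, while NJ misses a constant fraction of it with $e^{o(\sqrt n)}$ sites.

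On Yule-Harding trees with constant edge length $\mu$, the three exponents in the last row are approximately $8\mu$, $12.62\mu$ and $17.24\mu$. The depth is always at most $\log_2n+\mathcal O(1)$, so the exponent of HGT is at most $4\mu/\ln2<5.78\mu$. Here too there is a polynomially wide range of lengths in which HGT is exact and NJ makes linearly many errors.

## 5. Discussion and future research.

What NJ needs in these models is that almost all taxa lie within the horizon of the subtree being resolved. On Yule-Harding trees, this leads to the mean pairwise distance for approximate recovery, and to the largest mean distance from a single leaf for exact recovery. On uniform trees, a positive fraction of the leaves lies near each end of a longest path, so both thresholds are set by the diameter.

The results are asymptotic. The error fractions that our proofs guarantee are very small, because they count a single shape of subtree, and it would be useful to find their true values. We do not treat caps larger than (2.1) allows, caps chosen from the data, or other distance corrections. Our random models have independent, bounded edge lengths, which excludes a molecular clock. Finally, statements 2 and 4 of Theorem 3.7 use the equal weights of NJ, and we have not shown that BIONJ attains the same two thresholds.
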